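# Identifying a Nonlinear Pinned Polymer Model of Posture Control from Quiet Standing

Claude

*Autonomous unpublished manuscript*

## Abstract

The pinned polymer model of posture control is extended to include feedback delays, a nonlinear feedback law, and spatially uncorrelated Gaussian forcing with an unknown temporal spectrum. The polymer is infinite and homogeneous. Its linear part is stable, overdamped and nondegenerate, and the nonlinear part of the feedback is bounded and levels off at large forward displacement. Within this class, the probability law of the sway at a single point is proved to determine the equation of motion, up to the unit of length, if and only if the feedback is nonlinear. No fluctuation-dissipation relation is assumed. The consequences for predicting the response to perturbations are discussed.

# I. INTRODUCTION

A standing person sways continually, and this sway is far easier to record than the response to a push. It has long been asked whether the first determines the second. Here we answer this question for a class of pinned polymer models in which the noise spectrum, the delay kernels and the feedback law are all unknown functions. The answer is yes precisely when the feedback is nonlinear.

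In Ref. [1], Chow and Collins described the body as an elastically pinned polymer driven by colored noise, with one point representing the center of pressure. They proposed to predict the dynamic response from quiet-standing data. They left open whether the short-time correlations found by Collins and De Luca [2] come from muscle noise, delays or feedback thresholds. Lauk *et al.* [3] later made such predictions with the fluctuation-dissipation theorem, which presupposes a match between noise and damping. However, similar two-point functions arise from linear delayed feedback [4] and from feedback with a threshold [5]. For linear systems with unknown colored noise, Lucente *et al.* [6] showed that noise and response cannot be separated.

The closest positive results use more observations or more knowledge of the noise. Lee, Zhang and Hogan [7] identify a linear model of unperturbed balance from correlation matrices of its state. Dieball *et al.* [8] infer the nonlinear drift of an observed scalar driven by Ornstein-Uhlenbeck noise. Boussard, Debouchage and Saulus [9] treat fully observed delay equations with white noise and known lags. Reaction terms of stochastic partial differential equations have been estimated from observations spread over space [10]. The general idea that nonlinearity can aid identification is familiar in closed-loop identification, causal inference and inverse problems for waves [11].

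In our setting one point is observed, the rest of the body is hidden, and no force is applied. The hypotheses and the theorem are stated in Sec. II. They require a stable, overdamped, nondegenerate linear part, and a bounded nonlinearity that levels off on one side. In Sec. III we reweight the sway statistics so that the polymer leans far into its linear range and grazes the nonlinear range once per period. The effect of these contacts can be computed exactly. In Sec. IV we show that it determines the equation of motion.

# II. THE MODEL

We measure forces in units of the friction coefficient and choose the unit of height so that the tension is one, as allowed in Ref. [1]. The transverse displacement $y(z,t)$, $(z,t)\in\mathbb R^2$, obeys

$$\beta\,\partial_t^2y+b*\partial_ty+a*y=\partial_z^2y-m*f(y)+F+\eta. \tag{2.1}$$

Here $\beta\ge0$ and $F$ are constants. The kernels $a,b,m$ are real finite measures with compact support in $[0,\infty)$, acting by convolution in time, and $b(\{0\})=1$. If $\beta=0$ we take $b=\delta_0$. The model is called *linear* if $m=0$ or $f=0$, and *nonlinear* otherwise. Reference [1] has $b=\delta_0$, $a=\alpha\delta_0$ and $f=F=0$.

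Write $\hat a(\omega)=\int e^{i\omega t}a(dt)$. The kernels enter through the entire functions

$$P(\omega)=-\beta\omega^2-i\omega\hat b(\omega)+\hat a(\omega),\qquad M(\omega)=\hat m(\omega). \tag{2.2}$$

We use the following hypotheses.

**(A1) Stability.** The linear part has a response function $G\in L^1(\mathbb R^2)$ that vanishes for $t<0$. Its transform satisfies $(P(\omega)+k^2)\hat G(k,\omega)=1$ for real $k$ and $\operatorname{Im}\omega\ge0$.

Thus $P$ avoids $(-\infty,0]$ in the closed upper half plane. We write $\kappa=\sqrt P=\sigma+i\rho$ with $\sigma>0$, and $\sigma_0=\sigma(0)$.

**(A2) Overdamping.** Along the real axis, $\liminf_{\omega\to\infty}\sigma(\omega)>\sigma_0$.

**(A3) Noise.** The forcing $\eta$ is centered, Gaussian, stationary and white in $z$. Its temporal spectrum $D(\omega)$ is bounded, continuous and positive.

**(A4) Feedback.** The function $f$ is bounded, and $f(y)=O(y^{-2})$ as $y\to+\infty$. It is the sum of a uniformly continuous function and a right-continuous step function with finitely many jumps.

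**(A5) Nondegeneracy.** The function $P$ has a zero of odd order.

A nonzero limit of the feedback at $+\infty$ can be absorbed into $F$, and a linear term into $a$. Hence (A4) allows dead zones, saturating laws such as $\tanh y$, and on-off thresholds.

For $b=\delta_0$ we have $\sigma(\omega)^2\to1/(4\beta)$, with an infinite limit if $\beta=0$. Hypothesis (A2) then says that $4\beta P(0)<1$. The fit in Ref. [1] gives $4\alpha\beta\approx0.2$. In that regime $G$ is given by Eq. (3.11) of Ref. [1] and is nonnegative with integral $1/\alpha$. By a Neumann series, (A1) persists when a measure of total variation less than $\alpha$ is added to $a$.

Hypothesis (A5) is automatic when the linear terms contain at most one delay $\tau$. Without delay, (A2) makes the zeros of $P$ simple. With delay, $P=u+ve^{i\omega\tau}$ for nonzero polynomials $u,v$, and $P$ has infinitely many zeros by Hadamard's factorization theorem. Only finitely many are multiple, since a multiple zero is a root of the nonzero polynomial $u'v-uv'-i\tau uv$.

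Let $Y=F/P(0)+G*\eta$ be the stationary solution of the linear equation. It is Gaussian, with spectral density $D(\omega)/|P(\omega)+k^2|^2$. The temporal transform of $G$ is $e^{-\kappa|z|}/2\kappa$. Convolving this in $z$ with its conjugate gives

$$\operatorname{Cov}\big(Y(z,t),Y(0,0)\big)=\int\frac{d\omega}{2\pi}\,e^{-i\omega t}S(\omega)E_\omega(z), \tag{2.3}$$

where

$$S=\frac{D}{4|P|\sigma},\qquad E_\omega(z)=e^{-\sigma|z|}\Big(\cos\rho z+\sigma\frac{\sin\rho|z|}{\rho}\Big). \tag{2.4}$$

The spectrum $S$ is even, positive, continuous and $O(|\omega|^{-3/2})$. Moreover,

$$E_0(z)=(1+\sigma_0|z|)e^{-\sigma_0|z|},\qquad |E_\omega(z)|\le(1+\sigma|z|)e^{-\sigma|z|}, \tag{2.5}$$

$$E_\omega(z)=1-\tfrac12|P(\omega)|z^2+O(|z|^3). \tag{2.6}$$

We take the continuous version of $Y$ provided by Kolmogorov's criterion.

Put $G_m=G*m$. A *stance* is any jointly measurable random field satisfying the integral form of Eq. (2.1),

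$$y=Y-G_m*f(y), \tag{2.7}$$

where the convolution is now in space and time. Its *sway* is $X(t)=y(0,t)$. The theorem below applies to every stance and does not require uniqueness. A condition for existence and uniqueness is given in Sec. IV.

**Theorem.** *(i) Let two models satisfy (A1)–(A4), and let the first be nonlinear and satisfy (A5). If they have stances whose sways have the same law, then*

$$P_1=P_2,\quad D_1=D_2,\quad F_1=F_2,\quad f_2=\lambda f_1,\quad m_2=m_1/\lambda$$

*for some constant $\lambda\ne0$. The two equations of motion are therefore identical.*

*(ii) Let a linear model satisfy (A1)–(A3). Let $\tilde P$ be any other linear part satisfying (A1) and (A2), with $\tilde\beta$ and $\beta$ both positive or both zero. Then some linear model with linear part $\tilde P$, satisfying (A3), has the same sway law.*

Part (ii) follows from Eq. (2.4) by taking

$$\tilde D=D\,\frac{|\tilde P|\tilde\sigma}{|P|\sigma},\qquad \tilde F=F\,\frac{\tilde P(0)}{P(0)}.$$

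The new spectrum is bounded because $|P|\sigma$ is of exact order $\omega^2$ for $\beta>0$ and $|\omega|^{3/2}$ for $\beta=0$. The two sways are Gaussian with the same mean and spectrum. Part (i) is proved in the next two sections.

# III. LARGE FLUCTUATIONS

Throughout this section one model satisfying (A1)–(A4) is fixed. We study the averages $\langle\exp\int\chi X\,dt\rangle$, where $\chi$ is a real finite sum of sinusoids. These depend only on the law of the unperturbed sway.

Associate two fields $w_\chi$ and $p_\chi$ with $\chi$ by linearity from the rule

$$\chi=e^{i\omega t}:\qquad w_\chi=S(\omega)E_\omega(z)e^{i\omega t},\qquad p_\chi=\frac{M(\omega)}{2\kappa(\omega)}e^{-\kappa(\omega)|z|}e^{i\omega t}. \tag{3.1}$$

The first is the displacement of the linear polymer that the exponential weight selects. The second measures how feedback at $(z,t)$ affects $\int\chi X\,dt$.

### A. Grazing displacements

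By (A2), choose $\Omega>0$ such that $\sigma(\omega)>\sigma_0$ for $\omega>\Omega$. Let $J$ be a finite nonempty set of rational frequencies above $\Omega$, and let $T$ be their least common period. Write

$$x=(z,t),\qquad x_j=(0,jT),\qquad B=\mathbb R\times[-T/2,T/2).$$

Let $V_J$ be the space of pairs $(\xi,\zeta)\in\mathbb R^J\times\mathbb R^J$ with $\sum_\omega\omega\zeta_\omega=0$. For such a pair set

$$\varphi(t)=\sum_{\omega\in J}\Big[\frac{\xi_\omega}{S(0)}-\frac{\xi_\omega\cos\omega t+\zeta_\omega\sin\omega t}{S(\omega)}\Big], \tag{3.2}$$

and abbreviate $w=w_\varphi$ and $p=p_\varphi$. With $r=M/(2\kappa S)$, define three linear forms on $V_J$:

$$h=\sum_\omega\xi_\omega\big(|P(\omega)|-P(0)\big),\qquad q=\sum_\omega\xi_\omega\omega^2, \tag{3.3}$$

$$\ell=p(0,0)=\sum_\omega\big[\xi_\omega\big(r(0)-\operatorname{Re}r(\omega)\big)-\zeta_\omega\operatorname{Im}r(\omega)\big]. \tag{3.4}$$

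**Lemma 1.** *There is $\delta_J>0$ with the following property. If all $\xi_\omega>1$ and $|\zeta|<\delta_J$, then $h,q>0$, and there are constants $c_0,C>0$ such that on $B$*

$$w\ge c_0\min(1,|x|^2)E_0(z),\qquad |p|\le Ce^{-\sigma_0|z|},\qquad w=\tfrac12(hz^2+qt^2)+O(|x|^3). \tag{3.5}$$

*Proof.* For $\omega\in J$ we have $|P(\omega)|\ge\sigma(\omega)^2>P(0)$, so $h>0$. The bound on $p$ follows from Eq. (3.1). Next,

$$w=\sum_\omega\xi_\omega\big(E_0(z)-E_\omega(z)\cos\omega t\big)-\sum_\omega\zeta_\omega E_\omega(z)\sin\omega t.$$

By Eq. (2.5), $|E_\omega|/E_0$ is less than one for $z\neq0$ and tends to zero as $|z|\to\infty$. Each term of the first sum is therefore nonnegative. Since $T$ is the least period, this sum vanishes in $\bar B$ only at the origin. It has the stated expansion by Eq. (2.6). It thus obeys the lower bound, with a constant valid for all $\xi_\omega\ge1$.

Since $\sum\omega\zeta_\omega=0$, the second sum is bounded in absolute value by $C|\zeta|\min(1,|x|^3)E_0(z)$. For small $|\zeta|$ it changes neither conclusion. ∎

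We call such a pair, or its function $\varphi$, a *probe*. The probes form a nonempty open subset of $V_J$. Put

$$c=\frac{2\pi\ell}{\sqrt{hq}},\qquad U(s)=\int_s^\infty f(u)\,du. \tag{3.6}$$

With $I_n=[-T/2,nT-T/2)$, define

$$\Gamma(\chi)=\limsup_{n\to\infty}\frac1n\log\frac{\langle\exp\int_{I_n}\chi(t)X(t)\,dt\rangle}{\langle\exp\int_{I_n}\chi(t)Y(0,t)\,dt\rangle}. \tag{3.7}$$

Below, sums over $j$ run from $0$ to $n-1$.

**Proposition 2.** *Let $\varphi$ be a probe, let $\psi$ be any real finite sum of sinusoids, and put $d_j=w_\psi(x_j)$. Then*

$$\lim_{A\to\infty}\Gamma(A\varphi+\psi)=\limsup_{n\to\infty}\frac1n\log\Big\langle\exp\Big(-c\sum_jU\big(d_j+Y(x_j)\big)\Big)\Big\rangle, \tag{3.8}$$

*and this quantity is finite.*

The size of the limit is easy to understand. Each contact with the nonlinear range occupies a space-time area of order $1/A$ and carries a weight of order $A$. The proof must show that everything else is small in exponential mean, uniformly in the number of contacts.

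### B. Exponential estimates

Call random variables $Z=Z_{A,n}$ *negligible* if, for every $\lambda>0$,

$$\limsup_{A\to\infty}\limsup_{n\to\infty}\frac1n\log\langle e^{\lambda|Z|}\rangle=0.$$

The probability measure may depend on $A$ and $n$. Sums of negligible variables are negligible by the Cauchy-Schwarz inequality. Terms with a deterministic bound that is $o(n)$ for each fixed $A$ are negligible.

Suppose that the law of $W_n$ does not depend on $A$, and that $\log\langle e^{2|W_n|}\rangle=O(n)$. If $Z$ is negligible, then

$$\lim_{A\to\infty}\limsup_n\frac1n\log\langle e^{W_n+Z}\rangle=\limsup_n\frac1n\log\langle e^{W_n}\rangle. \tag{3.9}$$

Indeed, $L(\cdot)=\log\langle e^{(\cdot)}\rangle$ is convex, so for $0<\delta<1$

$$L(W_n+Z)\le(1-\delta)L(W_n)+\delta L(W_n+Z/\delta),$$

$$L(W_n)\le(1-\delta)L(W_n+Z)+\delta L\big(W_n-(1-\delta)Z/\delta\big).$$

Each last term is at most $\frac\delta2[L(2|W_n|)+L(2|Z|/\delta)]$. Divide by $n$, and let $n\to\infty$, $A\to\infty$ and $\delta\to0$ in that order.

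We also need two Gaussian bounds. A centered Gaussian $n$-vector $\mathbf u$ with covariance at most $\theta$ times the identity satisfies

$$\log\langle e^{\lambda|\mathbf u|^2}\rangle\le2\lambda\theta n\qquad\text{for }0\le4\lambda\theta\le1.$$

For the vector $(Y(x+x_j))_j$, after centering, we may take $\theta=\sup_\omega T^{-1}\sum_{l\in\mathbb Z}S(\omega+2\pi l/T)$, which is finite. For the vector $(Y(x+x_j)-Y(x_j))_j$, replace $S$ by $2S(\omega)(1-E_\omega(z)\cos\omega t)$. This function is at most $4S$ and tends to zero locally uniformly in $\omega$ as $x\to0$. The corresponding bound $\theta_\delta$ for $|x|\le\delta$ therefore tends to zero with $\delta$.

For a positive measure $\mu$ on $\mathbb R^2$ of mass $|\mu|$, set

$$Q[\mu]=\sum_j\int\big(1+Y(x+x_j)^2\big)\mu(dx),\qquad Q'[\mu]=\sum_j\int\big(Y(x+x_j)-Y(x_j)\big)^2\mu(dx).$$

Jensen's inequality with respect to $\mu/|\mu|$ gives

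$$\log\langle e^{Q[\mu]}\rangle\le Cn|\mu|\qquad\text{if }|\mu|\le1/C, \tag{3.10}$$

$$\log\langle e^{Q'[\mu]}\rangle\le2n\theta_\delta|\mu|\qquad\text{if }\operatorname{supp}\mu\subset\{|x|\le\delta\}\text{ and }4\theta_\delta|\mu|\le1. \tag{3.11}$$

In particular, $Z$ is negligible if, for every $\epsilon>0$ and all large $A$, $|Z|$ is bounded by a negligible term plus some $Q[\mu]$ with $|\mu|\le C\epsilon$.

### C. Proof of Proposition 2

Constants $C$ below do not depend on $A$, $n$ or $\epsilon$.

*Step 1: change of measure.* Let $\chi=A\varphi+\psi$. Reweight the probability by $\exp\int_{I_n}\chi Y(0,t)\,dt$ and normalize. By the Cameron-Martin formula [12], the field $\tilde Y=Y-w_n$ then has the original law of $Y$, where

$$w_n(z,t)=\int_{I_n}\operatorname{Cov}\big(Y(z,t),Y(0,s)\big)\chi(s)\,ds.$$

For the rest of the proof, averages refer to the new measure, and $Q,Q'$ are formed from $\tilde Y$. By Eq. (2.7) and the evenness of $G_m$ in $z$, the ratio in Eq. (3.7) equals

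$$\Big\langle\exp\Big(-\int_{\mathbb R^2}p_nf(y)\,dx\Big)\Big\rangle,\qquad p_n(z,t)=\int_{I_n}G_m(z,s-t)\chi(s)\,ds.$$

For fixed $A$, the ends of $I_n$ have little effect. First,

$$\|p_n-p_\chi1_{t\in I_n}\|_1\le2\|\chi\|_\infty\int|G_m(z,t)|\min(|t|,nT)\,dz\,dt=o(n).$$

Second, $e_n=w_n-w_\chi$ satisfies

$$\sup_z\int_{I_n}e_n(z,t)^2dt=o(n). \tag{3.12}$$

To see this, take one frequency $\omega_0$ of $\chi$. By Plancherel's theorem, $|I_n|^{-1}\int|w_n-w_\chi1_{I_n}|^2dt$ is the Fejér mean at $\omega_0$ of $|S(\omega)E_\omega(z)-S(\omega_0)E_{\omega_0}(z)|^2$. The functions

$$\omega\mapsto S(\omega)E_\omega(z)=\int\frac{dk}{2\pi}\frac{e^{ikz}D(\omega)}{|P(\omega)+k^2|^2},$$

indexed by $z$, are uniformly bounded and equicontinuous. The Fejér mean therefore tends to zero uniformly in $z$.

Up to $o(n)$, the exponent is now

$$-\sum_j\int_B\big[Ap(x)+p_\psi(x+x_j)\big]f\big(y(x+x_j)\big)\,dx. \tag{3.13}$$

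Writing $v=-G_m*f(y)$, we have

$$y(x+x_j)=Aw(x)+s_j(x),\qquad s_j(x)=(\tilde Y+w_\psi+e_n+v)(x+x_j). \tag{3.14}$$

Both $v$ and $w_\psi$ are bounded by deterministic constants.

*Step 2: the feedback is switched off away from the contacts.* Since $1+u\le(1+(u+s)_+)(1+|s|)$ for $u\ge0$, hypothesis (A4) gives

$$|f(u+s)|\le C\Big(\frac{1+|s|}{1+u}\Big)^\gamma\qquad(u\ge0,\ s\in\mathbb R,\ 0\le\gamma\le2). \tag{3.15}$$

We claim that for each nonnegative $g\in L^1(\mathbb R^2)$ the quantity

$$\mathcal N[g]=\sum_j\int g(x)\,\big|f\big(y(x+x_j)\big)\big|\,dx$$

is negligible. Since $\mathcal N[g]\le n\|f\|_\infty\|g\|_1$, it suffices to treat bounded $g$ supported in a compact set on which $w>0$. For all but a bounded number of $j$, the translate of this set by $x_j$ lies in $\mathbb R\times I_n$. There, Eq. (3.15) gives

$$|f(y)|\le CA^{-2}(1+\tilde Y^2+e_n^2).$$

The claim follows from Eqs. (3.10) and (3.12). Since $p_\psi$ decays exponentially in $|z|$, uniformly in $t$, its contribution to Eq. (3.13) is negligible.

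*Step 3: the remaining weight concentrates at the contact.* Define

$$\mu_A(dx)=A|p(x)|\,(1+Aw(x))^{-3/2}1_B(x)\,dx.$$

We claim that

$$\sup_{A\ge1}|\mu_A|<\infty,\qquad \mu_A\{|x|>\delta\}\to0\quad\text{for every }\delta>0. \tag{3.16}$$

By Eq. (3.5), the mass in $|x|\le1$ is at most $C\int_{\mathbb R^2} A(1+A|x|^2)^{-3/2}dx$, which is a constant. On a compact set that excludes the origin, the mass is $O(A^{-1/2})$.

For $|z|\ge z_1\ge1$ we have $w\ge c_0\sigma_0z_1e^{-\sigma_0|z|}$. The substitution $u=Ae^{-\sigma_0|z|}$ bounds the mass of this region by

$$C\int_0^\infty(1+c_0\sigma_0z_1u)^{-3/2}du=O(1/z_1),$$

uniformly in $A$. This proves Eq. (3.16).

*Step 4: the fluctuation can be frozen at the contact.* Suppose for now that $f$ is uniformly continuous. For every $\epsilon>0$ there is $C_\epsilon$ such that, for $u\ge0$ and real $s,s'$,

$$|f(u+s)-f(u+s')|\le(1+u)^{-3/2}\big[\epsilon(1+s^2+s'^2)+C_\epsilon(s-s')^2\big]. \tag{3.17}$$

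For large $u$ this follows from Eq. (3.15) with $\gamma=2$. For the remaining $u$ it follows from boundedness and uniform continuity.

Put $\bar s_j=d_j+\tilde Y(x_j)$. Replacing $s_j(x)$ by $\bar s_j$ in the $Ap$ term of Eq. (3.13) makes an error of at most

$$\sum_j\int\big[\epsilon(1+s_j(x)^2+\bar s_j^2)+C_\epsilon(s_j(x)-\bar s_j)^2\big]\mu_A(dx). \tag{3.18}$$

All terms involving $e_n^2$ are $o(n)$, by Eq. (3.12) and the bound $\mu_A(dx)\le CAe^{-\sigma_0|z|}dx$. The first part of Eq. (3.18) is thus at most $o(n)+Q[\mu]$ with $|\mu|\le C\epsilon$. In the second part, Eq. (3.14) leaves three more terms to estimate.

(a) The term $Q'[\mu_A]$. The region $|x|>\delta$ is negligible by Eqs. (3.10) and (3.16). The region $|x|\le\delta$ is controlled by Eq. (3.11). Letting $\delta\to0$ shows that the whole term is negligible.

(b) The term $\sum_j\int(w_\psi(x+x_j)-d_j)^2\mu_A(dx)$. Since $w_\psi$ is bounded and uniformly continuous, Eq. (3.16) bounds this by $n$ times a quantity that tends to zero as $A\to\infty$.

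(c) The term $\sum_j\int v(x+x_j)^2\mu_A(dx)$. Since $v^2\le C|v|$, it is at most $C\mathcal N[g_A]$, where

$$g_A(x')=\int|G_m(x-x')|\,\mu_A(dx).$$

By Eq. (3.16) and the continuity of translation, $g_A-|\mu_A|\,|G_m(-\,\cdot)|$ tends to zero in $L^1$. This term is negligible by Step 2.

Since $\epsilon$ is arbitrary, the replacement error is negligible.

*Step 5: evaluation of one contact.* Rescale $x$ by $\sqrt A$ in a small neighborhood of the origin. Equation (3.5), Eq. (3.15) with $\gamma=3/2$, and Eq. (3.16) give, by dominated convergence,

$$A\int_Bp\,f(Aw+s)\,dx\ \longrightarrow\ \ell\int_{\mathbb R^2}f\big(\tfrac12(hz^2+qt^2)+s\big)\,dz\,dt=cU(s), \tag{3.19}$$

uniformly for bounded $s$. The last equality holds because the ellipse $\frac12(hz^2+qt^2)\le u$ has area $2\pi u/\sqrt{hq}$.

Both sides of Eq. (3.19) are bounded by $C(1+|s|)^{3/2}$. For large $A$ their difference is therefore at most $\epsilon(1+s^2)$ for all $s$. Combining this with Step 4, we find that

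$$\sum_jA\int_Bp(x)f\big(y(x+x_j)\big)\,dx-c\sum_jU(\bar s_j)\quad\text{is negligible.} \tag{3.20}$$

*Step 6: jumps.* Steps 1–3 did not use the continuity of $f$. Steps 4 and 5 remain valid, for the same field $y$, when the integrand $f$ is replaced by any uniformly continuous function satisfying (A4). They also remain valid with $|p|$ and $|c|$ in place of $p$ and $c$.

Choose such a function $f_\epsilon$ with $|f-f_\epsilon|\le\bar f_\epsilon$, where $\bar f_\epsilon$ is continuous and compactly supported and $\int\bar f_\epsilon\le\epsilon$. Apply Eq. (3.20) to $(p,f_\epsilon)$ and to $(|p|,\bar f_\epsilon)$. The absolute value of the difference in Eq. (3.20) for $f$ is then at most $2|c|\epsilon n$ plus a negligible term. Hence Eq. (3.20) holds in general.

The exponent is therefore $W_n=-c\sum_jU(\bar s_j)$ plus a negligible term. The law of $W_n$ does not depend on $A$. Since $|U(s)|\le C(1+|s|)\le\epsilon s^2+C_\epsilon$, Eq. (3.10) gives $\log\langle e^{2|W_n|}\rangle=O(n)$. Equation (3.9) completes the proof. ∎

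# IV. RESPONSE TO PERTURBATIONS

We now prove part (i) of the theorem and deduce the response. Consider two models as in its statement. Choose $\Omega$ and $\delta_J$ to serve for both.

### A. The quantities fixed by the sway

Since $X-Y(0,\cdot)$ is bounded, for $\omega\neq0$ we have

$$\lim_{A\to\infty}\limsup_{L\to\infty}\frac1{A^2L}\log\Big\langle\exp\Big(A\int_0^LX(t)\cos\omega t\,dt\Big)\Big\rangle=\frac{S(\omega)}4. \tag{4.1}$$

Thus $S_1=S_2=S$, and Eq. (3.2) defines the same probes for both models.

Let $\bar y_i=F_i/P_i(0)$, and let $\bar\chi$ be the time average of $\chi$. The numerators in Eq. (3.7) agree, and so do the Gaussian variances in the denominators. Hence

$$\Gamma_1(\chi)-\Gamma_2(\chi)=(\bar y_2-\bar y_1)T\bar\chi.$$

For $\chi=A\varphi$, the left side remains bounded as $A\to\infty$ by Proposition 2, while $\bar\varphi>0$. Therefore $\bar y_1=\bar y_2$. It follows that $\Gamma_1=\Gamma_2$, and that $Y_1(0,\cdot)$ and $Y_2(0,\cdot)$ have the same law.

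**Lemma 3.** *For every probe, $c_1U_1=c_2U_2$ as functions on $\mathbb R$.*

*Proof.* Since $S>0$, every periodic real sequence $(d_j)$ arises from some $\psi$ by trigonometric interpolation, with the same $\psi$ for both models. The right sides of Eq. (3.8) therefore agree for every such sequence.

Fix $s\in\mathbb R$ and an integer $N$. Take $d_j=s$ when $N$ divides $j$, and $d_j=A$ otherwise, where $A$ is a new large parameter. By Eq. (3.15), $|U_i(A+u)|\le C(1+u^2)/A$. The terms with $d_j=A$ are thus negligible as $A\to\infty$. By Eq. (3.9), the quantity

$$\limsup_{n\to\infty}\frac1n\log\Big\langle\exp\Big(-c_i\sum_{j<n}U_i\big(s+Y(0,jNT)\big)\Big)\Big\rangle \tag{4.2}$$

is the same for $i=1,2$.

Let $V=\operatorname{Var}Y(0,0)$. The Riemann sums $(NT)^{-1}\sum_lS(\omega+2\pi l/NT)$ converge to $V$ uniformly in $\omega$. The covariance matrix of the samples in Eq. (4.2) therefore has its eigenvalues between $(1-\epsilon_N)V$ and $(1+\epsilon_N)V$, where $\epsilon_N\to0$.

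Put $\Lambda_N=(1+\epsilon_N)/(1-\epsilon_N)$. The joint density of the samples is at most $\Lambda_N^{n/2}$ times that of independent Gaussians with the same mean and variance $(1+\epsilon_N)V$. It is at least $\Lambda_N^{-n/2}$ times the corresponding density with variance $(1-\epsilon_N)V$. Since $e^{-c_iU_i}$ grows at most exponentially, letting $N\to\infty$ in Eq. (4.2) yields

$$\big\langle e^{-c_1U_1(s+Y(0,0))}\big\rangle=\big\langle e^{-c_2U_2(s+Y(0,0))}\big\rangle\qquad\text{for all }s.$$

The two-sided Laplace transform of $(e^{-c_1U_1(u)}-e^{-c_2U_2(u)})e^{-u^2/2V}$ thus vanishes identically. This continuous function must be zero. ∎

### B. Separation of the noise from the dynamics

The next lemma shows that no choice of noise spectrum can hide the feedback from all probes. The reason is that $\kappa=\sqrt P$ has a branch point, whereas the transform of a delay kernel is entire.

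**Lemma 4.** *Let $P$ satisfy (A1) and (A5). Let $M$ be the transform of a real finite measure of compact support, and form $\ell$ from Eq. (3.4). If $\ell=0$ on every $V_J$, then $M=0$.*

*Proof.* Sets $J$ with one element give $\operatorname{Re}r(\omega)=r(0)$. Sets with two elements show that $\operatorname{Im}r(\omega)/\omega$ is constant. There are thus real $\lambda_0,\lambda_1$ such that

$$\frac{M(\omega)}{2\kappa(\omega)}=(\lambda_0+i\lambda_1\omega)S(\omega)$$

for all rational $\omega>\Omega$. If $\lambda_0=\lambda_1=0$, then $M=0$ by the identity theorem.

Otherwise, $M(\omega)(\lambda_0-i\lambda_1\omega)/\kappa(\omega)$ is real at these frequencies. Equating it to its conjugate and squaring gives

$$M(\omega)^2(\lambda_0-i\lambda_1\omega)^2P(-\omega)=M(-\omega)^2(\lambda_0+i\lambda_1\omega)^2P(\omega). \tag{4.3}$$

Both sides are entire, so this holds everywhere. Let $\omega_*$ be a zero of $P$ of odd order. By (A1), $\operatorname{Im}\omega_*<0$ and $P(-\omega_*)\ne0$. If $M$ were not identically zero, the left side of Eq. (4.3) would have even order at $\omega_*$ and the right side odd order. ∎

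*Proof of part (i) of the theorem.* The first model is nonlinear, so $U_1\ne0$ and $M_1\neq0$. By Lemma 4, $\ell_1$ is a nonzero form on some $V_{J_0}$, and hence on every $V_J$ with $J\supset J_0$. Since the probes form an open set, some probe has $c_1\ne0$.

Lemma 3 now gives $U_2=\lambda U_1$ with $\lambda\ne0$. By right continuity, $f_2=\lambda f_1$. Replacing $(m_2,f_2)$ by $(\lambda m_2,f_2/\lambda)$ leaves the second equation unchanged, so we may assume $f_1=f_2$. Then $c_1=c_2$ for every probe.

The form $q$ is common to both models, so

$$\ell_1/\sqrt{h_1}=\ell_2/\sqrt{h_2} \tag{4.4}$$

on an open subset of $V_J$. Therefore $\ell_1^2h_2=\ell_2^2h_1$ as polynomials on $V_J$. For $J\supset J_0$ the left side is nonzero. By unique factorization, $\ell_1$ divides $\ell_2$, since $\ell_1^2$ cannot divide the linear form $h_1$. Thus

$$\ell_2=\vartheta\ell_1,\qquad h_2=\vartheta^2h_1, \tag{4.5}$$

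with $\vartheta>0$ by Eq. (4.4). The coefficient of $\xi_\omega$ in $h_2=\vartheta^2h_1$, for any one $\omega\in J_0$, shows that $\vartheta$ does not depend on $J$.

By Eq. (3.3), for all rational $\omega>\Omega$,

$$|P_2(\omega)|=\vartheta^2|P_1(\omega)|+\Delta,\qquad\Delta=P_2(0)-\vartheta^2P_1(0). \tag{4.6}$$

Suppose that $\Delta\ne0$. Squaring Eq. (4.6) shows that at these frequencies $|P_1|$ equals the entire function

$$\Phi(\omega)=\frac{P_2(\omega)P_2(-\omega)-\vartheta^4P_1(\omega)P_1(-\omega)-\Delta^2}{2\vartheta^2\Delta}.$$

Then $\Phi(\omega)^2=P_1(\omega)P_1(-\omega)$ everywhere. This is impossible, because the right side has a zero of odd order by (A1) and (A5). Hence $\Delta=0$. By analyticity of the squares, $|P_2|=\vartheta^2|P_1|$ on the whole real axis.

In particular, $\beta_1$ and $\beta_2$ are both positive or both zero. The ratio $P_2/P_1$ is holomorphic and free of zeros in the closed upper half plane. It tends to a positive constant at infinity there, and it has modulus $\vartheta^2$ on the real axis. The maximum principle, applied to the ratio and its reciprocal, gives $P_2=\vartheta^2P_1$.

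Now $\beta=\lim_{s\to+\infty}P(is)/s^2$, and the normalization of the friction gives

$$\lim_{s\to+\infty}\frac{P(is)-\beta s^2}{s}=b(\{0\})=1.$$

Therefore $\vartheta=1$ and $P_1=P_2$. Equation (2.4) gives $D_1=D_2$, and $\bar y_1=\bar y_2$ gives $F_1=F_2$.

Finally, Eq. (4.5) gives $\ell_1=\ell_2$ on every $V_J$ with $J\supset J_0$, and hence on every $V_J$. Since $\kappa$ and $S$ are now common to both models, Lemma 4 applies to $M_1-M_2$. Thus $m_1=m_2$. ∎

### C. The response

An applied force $\tilde\epsilon(z,t)$ replaces $Y$ by $Y+G*\tilde\epsilon$ in Eq. (2.7). We allow any force for which $G*\tilde\epsilon$ is a measurable function. This includes the impulsive kick $\epsilon\delta(z)\delta(t)$ of Ref. [1], with any amplitude.

**Corollary.** *Let a nonlinear model satisfy (A1)–(A5), and let $f$ have Lipschitz constant less than $1/\|G_m\|_1$. Then the model has a unique stance, and a unique motion under each applied force. Among models satisfying (A1)–(A4), the law of every such motion is determined by either of the following:*

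*(a) the multipoint correlation functions of the unperturbed sway;*

*(b) almost any single infinite record of that sway.*

*Proof.* The map $v\mapsto-G_m*f(Y+G*\tilde\epsilon+v)$ is a contraction on the bounded continuous functions. This gives existence and uniqueness. By the theorem, the sway law determines this map and the law of $Y$, and hence the law of each forced motion.

Since $X$ differs from a Gaussian process by a bounded amount, its moments determine its law. This proves (a).

For $\tilde\epsilon=0$, the fixed point is a measurable function of $Y$ that commutes with time shifts. The Gaussian field $Y$ is mixing under these shifts, because its covariance (2.3) tends to zero. Hence $X$ is stationary and ergodic, and time averages along almost any record give its law. This proves (b). ∎

# V. DISCUSSION

The program of Ref. [1] was to infer dynamic posture control from quiet standing. For the linear model, part (ii) of the theorem shows that the inference rests on the assumed form of the noise. Every pair of positive parameters with $4\alpha\beta<1$ reproduces the same sway exactly once the noise spectrum is adjusted. Under (A1)–(A5), any nonzero nonlinearity, however weak, removes this ambiguity. The response is then determined without any balance between noise and dissipation.

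The result also bears on the origin of the short-time correlations. Intrinsic force fluctuations appear in $D$, loop delays in $P$ and $m$, and sensory thresholds in $f$. For a nonlinear model of our class these ingredients are separately identifiable. In particular, no linear model of the class can reproduce the full sway law of a dead-zone model, whatever delays and noise spectrum it is given. By the corollary, the information that separates the two lies in the multipoint correlations.

The theorem concerns exact probability laws. Its proof uses arbitrarily rare excursions and gives no bound on the length of record needed in practice. It also treats the measured signal as the displacement of one point of a homogeneous polymer, as in Ref. [1]. Some restriction on the noise is unavoidable, since $\eta-m*f(y)$ could otherwise be regarded as the forcing of a linear model.

Overdamping is used to keep the distant parts of the polymer out of the nonlinear range, and the leveling off of $f$ is used to switch the feedback off between contacts. We do not know whether these conditions are necessary. Underdamped polymers, unbounded terms such as $y^3$, and height-dependent pinning remain to be treated.
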